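\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Duration of the transient regime of a neuron with inhibitory autapse under renewal stimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many spikes a non-adaptive neuron with an inhibitory autapse must fire before it reaches its stationary regime. The input is a renewal stream, and the feedback line has a fixed delay $\Delta$ and holds at most one impulse. Let $m$ and $\sigma^2$ be the mean and the variance of the number of spikes fired per autaptic impulse. For $m\ge 3/2$, we prove that the line forgets its initial state after a number of spikes of order $m^3/\sigma^2$. The constants in the lower and upper bounds do not depend on the neuron, the input or the delay. In the limit $m\to\infty$, $\sigma/m\to0$, the exponential rate of convergence divided by $\sigma^2/m^3$ is confined between an explicit constant $c_*\in[2.6;8/3]$ and $2\pi^2$, and neither constant can be improved. We also show that the constant 1 in the convergence condition of Shchur and Vidybida can be raised to 3, but no further. The results are applied to their example of neurons with threshold 2 and Erlang-2 input of parameter $\lambda$, where for large $\lambda\Delta$ the transient takes of order $(\lambda\Delta)^2$ spikes and is visible in the interspike interval density.
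\end{abstract}

\section{Introduction}

Many fast-spiking cortical interneurons inhibit themselves through autapses \cite{Bacci2003,Deleuze2019}. An autaptic impulse arrives with a delay, so it may still be on its way when the next spike is fired. The feedback line thus carries memory from one interspike interval (ISI) to the next, even if the neuron itself has none. After the onset of a stimulus, the firing statistics pass through a transient regime while this memory fades.

Exact ISI distributions for neurons with an inhibitory autapse have been obtained in the stationary regime, for Poisson input in \cite{Vidybida2018} and for renewal input by Shchur and Vidybida \cite{Shchur2021}. In \cite{Shchur2021}, the probability density function (PDF) $p(t)$ of output ISIs is expressed through the input ISIs PDF $p^{in}(t)$, the ISIs PDF $p^0(t)$ of the neuron without feedback, and the delay $\Delta$. The approach to stationarity is proven there under the condition \cite[Eq.~(24)]{Shchur2021}
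\begin{equation}\label{kappa}
\kappa<1,\qquad\text{where}\quad \kappa=\int\limits_0^\Delta p^0(t)\,dt+\Delta\sup_{t\in[0;\Delta]}p^0(t).
\end{equation}
This leaves open how far (\ref{kappa}) can be relaxed, and how long one has to wait before the stationary formula applies.

The state of the feedback line follows the same Markov chain as the stock in an $(s,S)$ inventory model, and its convergence in the aperiodic case is a classical consequence of the renewal theorem, see, e.g., \cite{Tijms1972}. The speed of convergence is a different matter. It was studied for related economic models in \cite{Caballero1991}. General geometric bounds for renewal sequences were derived from hazard rates in \cite{Berenhaut2001} and from quantitative versions of Kendall's theorem in \cite{Baxendale2005}. For populations of renewal neurons, the relaxation rates were identified with the roots of a characteristic equation in \cite{Pietras2020}, and expressed through the firing rate and the coefficient of variation for approximately Gaussian intervals. That approximation suggests the time scale found below. To our knowledge, no matching lower and upper bounds valid for an arbitrary $p^0(t)$ have been obtained.

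In the present paper, we obtain such bounds. They involve only the mean $m$ and the variance $\sigma^2$ of the number of spikes fired per autaptic impulse. For $m\ge3/2$ the transient takes of order $m^3/\sigma^2$ spikes, see Sect.~\ref{general}. For small $\sigma/m$ we also bound from below the error of the stationary ISIs PDF, see Sect.~\ref{visible}. In the limit $m\to\infty$, $\sigma/m\to0$ we find the best possible constants for the rate of convergence, see Sect.~\ref{sharp} and the Appendix~\ref{app}. In that limit the Gaussian value is the fastest possible rate, and the true rate can be more than seven times smaller. In Sect.~\ref{three} we find the largest constant admissible in (\ref{kappa}). In Sect.~\ref{erlang} the results are applied to the example treated in \cite{Shchur2021}.

Two known tools are essential in the proofs. One is an inequality of Esary, Marshall and Proschan from the theory of shock models \cite{Esary1973}. The other is the coupling of random walks in the forms due to Ornstein and to Mineka \cite{Lindvall1992}.

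\section{Methods}\label{methods}

We use the set of models of \cite[Sect.~2]{Shchur2021}. The neuron is deterministic and fires only upon arrival of an input impulse. Each spike returns it to rest, where it waits for the next input. The input ISIs are independent and have the PDF $p^{in}(t)$. Without feedback, the output ISIs have the PDF $p^0(t)$, which need not be continuous or bounded. A spike that finds the feedback line empty enters it, travels for a time $\Delta>0$, and then resets the neuron to rest.

Let $s_n\in\,]0;\Delta]$ be the time-to-live, i.e.\ the remaining travel time, of the impulse in the line just after the $n$-th spike. The transition function of \cite{Vidybida2015}, see also \cite[Eq.~(20)]{Shchur2021}, is that of the recursion
\begin{equation}\label{chain}
s_{n+1}=\begin{cases}s_n-X_{n+1},& X_{n+1}<s_n,\\ \Delta,& X_{n+1}\ge s_n,\end{cases}
\end{equation}
where $X_1,X_2,\dots$ are independent and have the PDF $p^0$. An ISI that starts with time-to-live $s$ has a PDF $p(t|s)$, which equals $p^0(t)$ for $t<s$. Denote by $f_n(\cdot|s)$ the distribution of $s_n$ given $s_0=s$. The ISI following the $n$-th spike then has the PDF $p_n(t|s)=\int p(t|s')f_n(ds'|s)$.

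We call a cycle the stretch between two consecutive visits of $s_n$ to $\Delta$. With $S_n=X_1+\dots+X_n$, the number of spikes in a cycle is distributed as $N=\min\{n:S_n\ge\Delta\}$. Put
\begin{equation}\nonumber
q_n=\Prob(N=n),\quad Q_n=\Prob(N>n)=\Prob(S_n<\Delta),\quad m=\E N,\quad \sigma^2=\operatorname{Var}N,\quad v=\frac{\sigma^2}{m^2},\quad Y=1-\frac Nm .
\end{equation}
Thus $\E Y=0$ and $\E Y^2=v$. All these quantities depend only on $p^0(t)$ for $t\le\Delta$. Since $Q_n\le e^{\alpha\Delta}(\E e^{-\alpha X_1})^n$ for every $\alpha>0$, the sequence $Q_n$ decays faster than any exponential, and $\Phi(z)=\E z^N$ is an entire function.

For $j\ge0$, consider the measure $\mu_j(B)=\Prob(S_j<\Delta,\ \Delta-S_j\in B)$, of mass $Q_j$. One step of (\ref{chain}) acts on it as
\begin{equation}\label{step}
\mu_j\mapsto\mu_{j+1}+q_{j+1}\mu_0 .
\end{equation}
Hence $f=m^{-1}\sum_j\mu_j$ is stationary. This is the distribution $g(s)+a\,\delta(\Delta-s)$ of \cite{Shchur2021}, with $a=1/m$, and the PDF calculated there is $p(t)=\int p(t|s)f(ds)$.

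Distances between distributions are measured in total variation, $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$. We define the transient length $n_{1/2}$ and the rate of convergence $\gamma$ by
\begin{equation}\nonumber
d(n)=\sup_{s,s'}\|f_n(\cdot|s)-f_n(\cdot|s')\|,\qquad n_{1/2}=\min\{n:d(n)\le1/2\},\qquad \gamma=-\lim_{n\to\infty}\frac{\ln d(n)}{n}.
\end{equation}
For any Markov chain $d(n+n')\le d(n)d(n')$. So the limit exists, and
\begin{equation}\label{submult}
e^{-\gamma n}\le d(n)\le2^{-\lfloor n/n_{1/2}\rfloor},\qquad \|p_n(\cdot|s)-p\|\le\|f_n(\cdot|s)-f\|\le d(n).
\end{equation}
Below, $c$ and $C$ denote positive absolute constants, which may change from line to line, and $\E[Z;A]$ is the expectation of $Z$ over the event $A$.

\section{Results}

\subsection{General estimate of the transient length}\label{general}

From any state, the chain (\ref{chain}) jumps to $\Delta$ with probability at least $q_1$. Therefore $d(1)\le1-q_1\le m-1$, and $n_{1/2}=1$ if $m<3/2$. Our main result covers all the other cases: \emph{for any neuron, input and delay of Sect.~\ref{methods} with $m\ge3/2$,}
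\begin{equation}\label{main}
c\,\frac{m^3}{\sigma^2}\le n_{1/2}\le C\,\frac{m^3}{\sigma^2}.
\end{equation}
For $\sigma=0$ this is understood as $n_{1/2}=\infty$.

The upper bound would be false for an arbitrary distribution of cycle lengths. For instance, a chain whose cycles all have even length never converges, whatever $\sigma$ is. We therefore begin with the restrictions that (\ref{chain}) imposes on $N$.

\paragraph{Distribution of the cycle length.}
The $X_i$ are positive, so $Q_{n+n'}\le Q_nQ_{n'}$. It follows that $\E N(N+1)/2=\sum_{i,j\ge0}Q_{i+j}\le m^2$, whence $v\le1$. By the Chebyshev and Markov inequalities, $Q_{\lceil2m\rceil}\le\min(v,1/2)$. Hence $\Prob(N>3mi)\le\min(v,1/2)^i$ for $i=1,2,\dots$, and summation over $i$ gives
\begin{equation}\label{tails}
\E[N^4;N>3m]\le Cm^2\sigma^2,\qquad \E\big[Y^2e^{\alpha|Y|}\big]=O(v)\quad\text{as }v\to0 .
\end{equation}
The second estimate holds for each fixed $\alpha>0$, uniformly over the models.

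Further, it is known \cite{Esary1973} that
\begin{equation}\label{ifra}
Q_n^{1/n}\ \text{does not increase with}\ n\ge1.
\end{equation}
We recall the short proof. Let $F_n(x)=\Prob(S_n<x)$. Clearly $F_2\le F_1^2$. If $F_n^{1-1/n}\le F_{n-1}$, then
$F_{n+1}(x)=\E F_n(x-X_1)\le F_n(x)^{1/n}\,\E F_{n-1}(x-X_1)=F_n(x)^{1+1/n}$, which completes the induction.

By (\ref{ifra}), $Q_{n-1}\ge Q_n^{1-1/n}$ and $Q_{n+1}\le Q_n^{1+1/n}$. Consequently,
\begin{equation}\nonumber
\min(q_n,q_{n+1})\ge Q_n\big(1-Q_n^{1/n}\big)\ge\frac{Q_n(1-Q_n)}{n}.
\end{equation}
Using this at $n$ and at $n+j-1$, where $j\ge1$, we get $\min(q_n,q_{n+j})\ge(1-Q_n)Q_{n+j-1}/(n+j-1)$. Let $N'$ be an independent copy of $N$, and $D=N-N'$. The last numerator equals $\Prob(N'\le n\le N-j)$. Summing over $n$, we find that the distribution of $N$ must overlap with its own shift:
\begin{equation}\label{overlap}
\omega_j:=\sum_{n\ge1}\min(q_n,q_{n+j})\ge\E\,\frac{\max(D-j+1,0)}{N}\ge\frac12\,\E\Big[\frac DN;\,D\ge2j-2\Big].
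\end{equation}

Suppose that $\sigma>0$. We have $\E[D^2;D>0]=\sigma^2$. Let $\ell$ be the least integer with $\E[D^2;0<D\le\ell]\ge\sigma^2/2$. Then also $\E[D^2;D\ge\ell]\ge\sigma^2/2$. By (\ref{tails}), $\E[D^3N;D>0]\le9m^2\sigma^2+\E[N^4;N>3m]\le Cm^2\sigma^2$. So (\ref{overlap}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{fine}
\omega_j\ge\frac{\E[D^2;D\ge\ell]^2}{2\,\E[D^3N;D>0]}\ge cv,\qquad 1\le j\le\lceil\ell/2\rceil .
\end{equation}
In the coupling below, the fluctuations of size at most $\ell$ bring two trajectories close to each other, and (\ref{fine}) lets them meet exactly.

\paragraph{Upper bound.}
We need an elementary estimate. Let $W$ be a random walk started at $x$, with symmetric steps of modulus at most $h$ and variance $\varsigma^2>0$. Then
\begin{equation}\label{walk}
\Prob\big(W\ \text{does not visit}\ ]-h;h[\ \text{within}\ K\ \text{steps}\big)\le\frac{3|x|}{\varsigma\sqrt K}.
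\end{equation}
It suffices to treat the case $h\le x\le R:=\varsigma\sqrt K$. At the time $\tau$ of exit from $[h;R]$ we have $0\le W_\tau\le2R$ and $\E W_\tau=x$. Thus $\Prob(W_\tau>R)\le x/R$. Also $\varsigma^2\E\tau\le\E W_\tau^2\le2Rx$, so $\Prob(\tau>K)\le2x/R$. This proves (\ref{walk}).

Now start two copies of (\ref{chain}) at $s$ and $s'$. A copy started at $s$ first jumps to $\Delta$ after $N_s=\min\{n:S_n\ge s\}$ spikes, and $\E N_s\le m$. Call the lag the difference between the spike numbers at which the two copies make their $i$-th such jump. For $i=1$ its mean modulus is at most $2m$. We generate the subsequent cycle lengths in pairs, in three stages of $K$ cycles each. Once the goal of a stage is achieved, equal lengths are used until that stage ends.
\begin{enumerate}
\item The goal of the first stage is a lag of modulus less than $\ell$. We use the pair $(N,N')$ if $|D|\le\ell$, and the pair $(N,N)$ otherwise. By symmetry, both components have the distribution $q$. The steps of the lag are symmetric, are bounded by $\ell$, and have variance at least $\sigma^2$. By (\ref{walk}), the stage fails with probability at most $6/\sqrt{Kv}$.
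\item The remaining lag is a sum of two integers of modulus at most $\lceil\ell/2\rceil$. The second and the third stages remove one of them each. To remove a term of modulus $j\ge1$, give each of the pairs $(n,n+j)$ and $(n+j,n)$ the probability $\frac12\min(q_n,q_{n+j})$. Put the rest of the probability on pairs of equal lengths, so that both components have the distribution $q$. The steps take the values $0,\pm j$ and have variance $j^2\omega_j$. By (\ref{walk}) with $|x|=h=j$ and by (\ref{fine}), the stage fails with probability at most $C/\sqrt{Kv}$.
\end{enumerate}
After a failure, the copies are continued independently. After three successes they are at $\Delta$ at the same spike, and are continued identically. Within each cycle, the path is filled in according to its conditional distribution given the cycle length. For each copy taken alone, the cycle lengths are independent with distribution $q$, so each copy is a realization of (\ref{chain}). For the first copy, the $3K$ cycles end after at most $(3K+1)m$ spikes on average. Therefore
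\begin{equation}\nonumber
d(n)\le\frac{C}{\sqrt{Kv}}+\frac{(3K+1)m}{n}.
\end{equation}
For $K=\lceil16C^2/v\rceil$ and $n=\lceil4(3K+1)m\rceil$ this is at most $1/2$. Since $v\le1$, the upper bound in (\ref{main}) follows.

\paragraph{Lower bound.}
Let $z\ne1$ be a root of the characteristic equation $\Phi(z)=1$, and put $\mu^z=\sum_{j\ge0}z^{j+1}\mu_j$. Note that $|z|\ge1$, because $|\Phi|<1$ in the open unit disc. By (\ref{step}), one step of the chain multiplies the complex measure $\mu^z$ by $z^{-1}$. A step also preserves the total mass, so this mass is zero. Since $\mu^z(\{\Delta\})=z$, we get $z^{1-n}=\int\big(f_n(\{\Delta\}|s)-a\big)\mu^z(ds)=O(d(n))$. Hence
\begin{equation}\label{root}
\gamma\le\ln|z| .
\end{equation}
If $\sigma=0$ and $m\ge2$, the root $z=e^{2\pi i/m}$ gives $\gamma=0$, and $d(n)=1$ for all $n$ by (\ref{submult}).

Let $\sigma>0$. With $z=e^{w/m}$, the characteristic equation becomes
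\begin{equation}\label{char}
e^{-w}-1=\E\big[e^{-wY}-1+wY\big].
\end{equation}
On the circle $|w-2\pi i|=20v$, the modulus of the left side is $20v+O(v^2)$. By (\ref{tails}), the modulus of the right side is at most $\frac12|w|^2\,\E[Y^2e^{20v|Y|}]=2\pi^2v+O(v^2)$. As $2\pi^2<20$, Rouch\'e's theorem gives a root inside the circle whenever $v\le v_0$, where $v_0>0$ is a small absolute constant. For $m\ge3/2$ this root satisfies $0<\operatorname{Im}w/m<2\pi$, so $z\ne1$. Thus
\begin{equation}\label{twenty}
\gamma\le\ln|z|\le\frac{20\sigma^2}{m^3},\qquad m\ge3/2,\quad 0<v\le v_0 .
\end{equation}
By (\ref{submult}), $n_{1/2}\ge(\ln2)/\gamma$. This proves the lower bound in (\ref{main}) for $v\le v_0$.

For $v>v_0$, it is enough to show that $n_{1/2}\ge m/16$. Given $n\ge1$, choose $x$ with $\Prob(S_n\le x)=3/4$, and let $B=\{s:\Delta-s\le x\}$. If $s_0=\Delta$, then $\Delta-s_n\le S_n$, so $f_n(B|\Delta)\ge3/4$. On the other hand,
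\begin{equation}\nonumber
f(B)\le\frac1m\sum_{j\ge0}\Prob(S_j\le x)\le\frac1m\sum_{j\ge0}(3/4)^{\lfloor j/n\rfloor}=\frac{4n}{m}.
\end{equation}
Hence $d(n)\ge3/4-4n/m$, which exceeds $1/2$ for $n<m/16$. This completes the proof of (\ref{main}).

\subsection{Transient in the output ISIs PDF}\label{visible}

The time-to-live is not observed directly, so one might hope that the ISIs PDF converges much sooner. We show that, \emph{if $m\ge3/2$ and $0<v\le v_0$, with $v_0$ a small enough absolute constant, then for every $n$}
\begin{equation}\label{isi}
\sup_s\|p_n(\cdot|s)-p\|\ge\frac{e^{-20n\sigma^2/m^3}}{1+25v}\left(\|p-p^0\|-\frac{7\sqrt v}{m}\right).
\end{equation}
Here $\|p-p^0\|$ is the entire stationary effect of the autapse on the ISIs PDF.

Let $B=\{t:p(t)>p^0(t)\}$ and $\eta(s)=\int_B\big(p(t|s)-p^0(t)\big)dt$, so that $\int\eta\,df=\|p-p^0\|$. The two densities in $\eta(s)$ agree for $t<s$. Hence $|\eta(s)|\le\Prob(X_1\ge s)$ and $\int|\eta|\,d\mu_j\le q_{j+1}$.

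Take the root $z$ of (\ref{twenty}). By (\ref{tails}), $\E|z|^{2N}\le\E e^{40v(1-Y)}=1+40v+O(v^2)$, which is at most $1+49v$ for small $v_0$. Since $\E z^N=1$, we have $\E|z^N-1|^2\le49v$. Therefore
\begin{equation}\nonumber
\Big|\int\eta\,d\mu^z-m\|p-p^0\|\Big|\le\sum_{j\ge0}|z^{j+1}-1|\,q_{j+1}=\E|z^N-1|\le7\sqrt v .
\end{equation}
The mass of $|\mu^z|$ is at most $\E[N|z|^N]\le m\sqrt{(1+v)(1+49v)}\le m(1+25v)$. Finally, by the properties of $\mu^z$ established in Sect.~\ref{general},
\begin{equation}\nonumber
\int\mu^z(ds)\int_B\big(p_n(t|s)-p(t)\big)dt=z^{-n}\int\eta\,d\mu^z .
\end{equation}
Taking the modulus of both sides gives (\ref{isi}).

\subsection{Best constants for the rate of convergence}\label{sharp}

If the cycles are long and regular, the constants can be found exactly. For $0<b\le1$, let $Y_b=\min(b,U)$ with $U$ uniform on $[0;1]$. For integers $k\ge1$, put
\begin{equation}\nonumber
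V(b)=\E Y_b^2=b^2-\tfrac23b^3,\qquad J_k(b)=\E(1-\cos2\pi kY_b)=1-(1-b)\cos2\pi kb-\frac{\sin2\pi kb}{2\pi k},
\end{equation}
and let $c_*=\inf_{k,b}J_k(b)/V(b)$. In the Appendix~\ref{app}, it is proven that, \emph{along any sequence of neurons, inputs and delays with $\sigma>0$, $m\to\infty$ and $v\to0$,}
\begin{equation}\label{constants}
c_*\le\liminf\frac{\gamma m^3}{\sigma^2}\le\limsup\frac{\gamma m^3}{\sigma^2}\le2\pi^2,
\end{equation}
and that $2.6\le c_*\le8/3$. Numerically $c_*\approx2.655$, at $k=4$ and $b\approx0.756$; these digits are not used in the proofs. Two more facts are proven there for such sequences:
\begin{gather}
\limsup\frac{\gamma m^3}{\sigma^2}\le\limsup\frac{\E(1-\cos2\pi kY)}{v}\quad\text{for every }k\ge1;\label{mode}\\
\frac{\gamma m^3}{\sigma^2}\to2\pi^2\quad\text{if}\quad \E Y^4=o(v).\label{gauss}
\end{gather}

\emph{Both constants in (\ref{constants}) are best possible}, already for a fixed neuron with threshold 2 and a fixed delay $\Delta<T_2$. As in \cite[Sect.~3.2]{Shchur2021}, this means that one impulse never triggers the resting neuron, while the second one does if it arrives earlier than $T_2$ after the start of the ISI. The leaky integrate-and-fire neuron with a threshold between one and two impulse heights is an example. For these neurons $p^0=p^{in}*p^{in}$ on $[0;\Delta]$. The value $2\pi^2$ is attained in Sect.~\ref{erlang}.

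To approach $c_*$, we use an almost periodic input with rare pauses. Fix $b$, take a large integer $M$, and choose the unit of time so that $\Delta=M-1/2$. Let an input ISI be uniform on $[1/2;1/2+1/(8M)]$, and independently, with probability $M^{-2}$, add to it a pause of length $\lceil bM\rceil$. There are three cases for the first $2M$ input ISIs:
\begin{enumerate}
\item There is no pause. Then $N=M$.
\item There is one pause, which has probability $(2+o(1))/M$. It falls into the $i$-th pair of input ISIs, with $i$ uniform on $\{1,\dots,M\}$. Then $N=\max(i,M-\lceil bM\rceil)$, so $1-N/M$ converges in distribution to $Y_b$.
\item There are several pauses. This has probability $O(M^{-2})$, and $N\le M$.
\end{enumerate}
It follows that $m=M-O(1)$, $v\sim2V(b)/M$ and $\E(1-\cos2\pi kY)\sim2J_k(b)/M$. By (\ref{mode}), $\limsup\gamma m^3/\sigma^2\le J_k(b)/V(b)$, and the right side can be made arbitrarily close to $c_*$.

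\subsection{Largest admissible constant in the convergence condition}\label{three}

We return to the condition (\ref{kappa}). \emph{For $0<\varepsilon\le1/2$, the longest transient among the models with $\kappa\le3-\varepsilon$ satisfies}
\begin{equation}\label{eps}
c\,\varepsilon^{-2}\le\sup_{\kappa\le3-\varepsilon}n_{1/2}\le C\,\varepsilon^{-2},
\end{equation}
\emph{and at $\kappa=3$ convergence can fail.}

For the upper bound, put $H=\Delta\sup_{[0;\Delta]}p^0$. Then $H\le2-\varepsilon+q_1\le3$. Since $Q_n\le H^n/n!$, we have $m\le e^3$. If $q_1\ge\varepsilon/4$, then $d(n)\le(1-\varepsilon/4)^n$, which is enough. Otherwise $H\le2-3\varepsilon/4$. Each half of $[0;\Delta]$ carries a probability of at most $H/2$. So both $\Prob(X_1<\Delta/2)$ and $\Prob(X_1\ge\Delta/2)$ are at least $1-q_1-H/2\ge\varepsilon/8$. Hence both $Q_2$ and $1-Q_2$ are at least $\varepsilon^2/64$, and $\sigma^2\ge\Prob(D>0)\ge Q_2(1-Q_2)\ge\varepsilon^2/128$. It remains to apply Sect.~\ref{general}.

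For the lower bound, let $X_1=\Delta\big(1-U/(2-\varepsilon)\big)$ with $U$ uniform on $[0;1]$. Then $\kappa=3-\varepsilon$, $N\in\{2,3\}$ and $q_3=\varepsilon^2/2$. So (\ref{main}) gives $n_{1/2}\ge c\,\varepsilon^{-2}$. At $\varepsilon=0$ we have $N=2$, and there is no convergence. If continuity of $p^0$ is required, as in \cite{Shchur2021}, this last density can be smoothed inside $[\Delta/2;\Delta]$ with an arbitrarily small increase of $\kappa$. Any such $p^0$ is realized by the neuron with threshold 1 and $p^{in}=p^0$.

With threshold 1, the autapse does not change the output, so these examples concern only the state of the line. With threshold 2 and $\Delta<T_2$, the output itself can fail to converge. Let $p^{in}$ be supported in $]\Delta/4;\Delta/3[$, and let $s_0=\Delta$. The second input impulse triggers a spike, the third one is erased by the inhibition, and the fifth one triggers a spike that starts a new cycle. Thus $p_n(t|\Delta)$ alternates forever between $p^{in}*p^{in}$ and $p^{in}*p^{in}*p^{in}$, which have disjoint supports.

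The best constant in (\ref{kappa}) for this subset of neurons can also be identified. By Sect.~\ref{general}, $d(n)$ fails to tend to zero exactly when $N$ equals a constant $k\ge2$. This happens exactly when $p^0$ is supported in $[\Delta/k;\Delta/(k-1)]$. For threshold 2 and $\Delta<T_2$, it means that $p^{in}$ is supported in $[\Delta/(2k);\Delta/(2k-2)]$, an interval of length $\Delta/(2k(k-1))$. Let $\mathcal S$ be the infimum of $\|\varphi*\varphi\|_\infty$ over the PDFs $\varphi$ supported in an interval of length $1/2$. By scaling, the infimum of $\kappa$ over the inputs in question is $1+k(k-1)\mathcal S$, which is smallest at $k=2$. Thus, \emph{for threshold 2 and $\Delta<T_2$, the largest admissible constant in (\ref{kappa}) is $1+2\mathcal S$.} The number $\mathcal S$ is the autoconvolution constant from the theory of generalized Sidon sets. The bounds $1.2748\le\mathcal S\le1.5098$ of \cite{Matolcsi2010} give $3.54<1+2\mathcal S<4.02$.

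\subsection{Transient of neurons with threshold 2 under Erlang-2 stimulation}\label{erlang}

Consider the example of \cite[Sect.~3.2]{Shchur2021}: the threshold is 2, $\Delta<T_2$, and $p^{in}(t)=\lambda^2te^{-\lambda t}$. Put $L=\lambda\Delta$. On $[0;\Delta]$, the PDF $p^0$ is the Erlang-4 density, and the condition (\ref{kappa}) fails for all $L\ge3$. The cycle length is distributed as $1+\lfloor\Pi/4\rfloor$, where $\Pi$ is a Poisson variable with mean $L$. So $\sigma>0$, and the stationary regime is approached for every $L$.

Since $|N-\Pi/4|\le1$, for $L\to\infty$ we have $m\sim L/4$, $\sigma^2\sim L/16$, $v\sim1/L$ and $\E Y^4=O(L^{-2})$. Eqs.~(\ref{main}) and (\ref{gauss}) then give, for large $L$,
\begin{equation}\nonumber
c\,L^2\le n_{1/2}\le C\,L^2,\qquad \gamma\sim\frac{8\pi^2}{L^2}.
\end{equation}

To apply (\ref{isi}), we need a lower bound for $\|p-p^0\|$. Let $L>1$, and let $x_1,x_2,x_3$ be the first three input intervals after a spike. An impulse with time-to-live $s$ erases the first input impulse if $x_1<s<x_1+x_2$. It therefore lowers the probability of an output ISI shorter than $1/\lambda$ by
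\begin{equation}\nonumber
\Prob\big(x_1<s<x_1+x_2<1/\lambda<x_1+x_2+x_3\big).
\end{equation}
The integral of this expression over $s$ is a positive absolute constant times $1/\lambda$. By \cite[Eq.~(16)]{Shchur2021},
\begin{equation}\nonumber
\frac{m\,g(s)}{\lambda}=\frac{e^{-(L-\lambda s)}}{2}\big(\sinh(L-\lambda s)-\sin(L-\lambda s)\big),
\end{equation}
which tends to $1/4$ uniformly for $s\le1/\lambda$. Hence $\|p-p^0\|\ge c/m$ for large $L$, and the term $7\sqrt v/m$ in (\ref{isi}) is negligible. As $20\sigma^2/m^3\sim80/L^2$, we obtain, uniformly in $n$,
\begin{equation}\nonumber
\sup_s\|p_n(\cdot|s)-p\|\ge(1-o(1))\,e^{-81n/L^2}\,\|p-p^0\|,\qquad L\to\infty .
\end{equation}
So, after $o(L^2)$ spikes, the error of the stationary formula for the worst initial state is still asymptotically at least as large as the effect that the formula describes.

\section{Discussion}

The estimate (\ref{main}) has a simple meaning. The spike number at which the $K$-th cycle ends has the standard deviation $\sigma\sqrt K$. The initial phase of the cycle survives until this deviation is comparable with $m$, which takes about $m^2/\sigma^2$ cycles of $m$ spikes each. The upper bound shows that, up to an absolute factor, no neuron and no renewal input can preserve the memory for longer. The results on $d(n)$ use only the recursion (\ref{chain}). They therefore hold as well for the excitatory autapse with Poisson input considered in \cite{Vidybida2015}.

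The transient is counted here in spikes, as in \cite{Shchur2021}, and refers to the least favourable initial state. We have not estimated relaxation in physical time or evaluated the constants in (\ref{main}). The constants in (\ref{constants}) are asymptotic. Large values of $m$ require many spikes during one delay. At high firing rates, asynchronous release prolongs autaptic inhibition \cite{Manseau2010}, and this effect lies outside the model studied here.

\appendix
\section{The rate of convergence for long regular cycles}\label{app}

Here we prove (\ref{constants})--(\ref{gauss}) and the bounds on $c_*$. Note that $\gamma m^3/\sigma^2=\gamma m/v$, which is bounded by (\ref{twenty}). We may therefore pass to a subsequence along which it has a limit $\rho$, and extract further subsequences when needed.

\paragraph{The rate is given by a root.}
Let $r>1$ be such that $z=1$ is the only root of $\Phi(z)=1$ in $|z|\le r$. Put $u_n(s)=f_n(\{\Delta\}|s)$. Then $\sum_{n\ge1}u_n(s)z^n=\E z^{N_s}/(1-\Phi(z))$, and $|\E z^{N_s}|\le\Phi(r)$ for $|z|=r$. Cauchy's formula gives $u_n(s)=1/m+O(r^{-n})$, uniformly in $s$. Splitting according to the last visit to $\Delta$, we see that $f_n(\cdot|s)$ equals $\sum_{j<n}u_{n-j}(s)\mu_j$ plus a measure of mass at most $Q_n$. Hence $d(n)=O(r^{-n})$. Together with (\ref{root}), this shows that $e^\gamma$ is the least modulus of a root other than $1$. We write such a root as $e^{\gamma+i\theta}$ with $0\le\theta\le\pi$.

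\paragraph{Limiting form of the fluctuations.}
By (\ref{tails}), the probability measures $\Gamma_v(dy)=v^{-1}y^2\,\Prob(Y\in dy)$ have asymptotically bounded exponential moments of every order. We may assume that they converge weakly to a probability measure $\Gamma$. The integrals of continuous functions of at most exponential growth then converge too. Put $\beta=\Gamma(\{0\})$.

For $\delta>0$, let $n_1=\lceil(1+\delta/2)m\rceil$ and $n_2=\lfloor(1+\delta)m\rfloor$. By (\ref{ifra}) and Chebyshev's inequality,
\begin{equation}\nonumber
\Prob(Y<-\delta)=Q_{n_2}\le(4v/\delta^2)^{n_2/n_1}=o(v).
\end{equation}
Since $Y<1$, the measure $\Gamma$ is concentrated on $[0;1]$.

For $0<y<1$, put
\begin{equation}\nonumber
n(y)=\lfloor(1-y)m\rfloor,\qquad h_v(y)=-\frac{m\ln Q_{n(y)}}{v\,n(y)},
\end{equation}
with $h_v(y)=0$ if $n(y)=0$. By (\ref{ifra}), $h_v$ is non-increasing. Since $\Prob(Y\ge y)=1-Q_{n(y)}\le v/y^2$, we have $\Prob(Y\ge y)/v=(1-y+o(1))h_v(y)$, and $h_v(y)$ is bounded for each $y$. By Helly's theorem, we may assume that $h_v\to h$ pointwise. There is a measure $\nu$ on $]0;1]$ such that $h(y)=\nu(]y;1])$ at the continuity points of $h$. At these points,
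\begin{equation}\nonumber
\frac{\Prob(Y\ge y)}{v}\to(1-y)h(y)=\int\Prob(Y_b>y)\,\nu(db).
\end{equation}
Thus $\Gamma(dy)=y^2\int\Prob(Y_b\in dy)\,\nu(db)$ on $]0;1]$. Consequently,
\begin{equation}\label{Rk}
\beta+\int V\,d\nu=1,\qquad R_k:=\lim\frac{\E(1-\cos2\pi kY)}{v}=2\pi^2k^2\beta+\int J_k\,d\nu .
\end{equation}
We have $c_*\le J_4(3/4)/V(3/4)=8/3<2\pi^2$. So (\ref{Rk}) gives $R_k\ge c_*$ for all $k\ge1$. Also $R_1\le2\pi^2$, because $1-\cos x\le x^2/2$.

\paragraph{Roots of bounded frequency.}
The right side of (\ref{char}) is $O(v)$ on bounded sets. By Hurwitz's theorem, for each integer $k$ there is exactly one root $w_k\to2\pi ik$, and eventually a given bounded set contains no other roots. Here $w_0=0$ and $w_k-2\pi ik=O(v)$. Dividing (\ref{char}) by $v$, we get
\begin{equation}\nonumber
\frac{2\pi ik-w_k}{v}\to\int\frac{e^{-2\pi iky}-1+2\pi iky}{y^2}\,\Gamma(dy),\qquad\text{so that}\quad\frac{\operatorname{Re}w_k}{v}\to R_k .
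\end{equation}
For fixed $k\ge1$, we eventually have $e^{w_k/m}\ne1$, since $m\to\infty$. By (\ref{root}), $\rho\le R_k$. This proves (\ref{mode}) and the upper bound in (\ref{constants}).

If $m\theta$ is bounded along a subsequence, then $m(\gamma+i\theta)$ equals some $w_k$ with $k\ge1$ along a further subsequence. In that case $\rho=R_k\ge c_*$.

\paragraph{Roots of unbounded frequency.}
It remains to treat the case $m\theta\to\infty$. Let $\phi=\E e^{i\theta N}$. Since $\gamma m\le20v$, the characteristic equation and (\ref{tails}) give $e^{-\gamma m}=\E[e^{i\theta N}e^{-\gamma mY}]=\phi+O(v^{3/2})$. Hence
\begin{equation}\label{rho}
\rho=\lim\frac{\E(1-\cos\theta N)}{v},\qquad 1-|\phi|\le Cv .
\end{equation}

First we show that $\beta=0$. From $1-|\phi|^2=\E(1-\cos\theta D)$, we obtain
\begin{equation}\nonumber
\E[D^2;|D|\le\pi/\theta]\le Cv/\theta^2=o(\sigma^2).
\end{equation}
Next, let $j=\lceil\pi/(2\theta)\rceil$, so that $\pi/2\le j\theta\le3\pi/2$ and $2j-2<\pi/\theta$. In the sum defining $\phi$, combine a mass $\frac12\min(q_n,q_{n+j})$ at $n$ with the same mass at $n+j$, for every $n$. This gives $1-|\phi|\ge(1-|\cos(j\theta/2)|)\,\omega_j\ge\omega_j/4$. By (\ref{overlap}),
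\begin{equation}\nonumber
\E[D/N;D>\pi/\theta]\le Cv .
\end{equation}
Fix $0<\delta<1$, and let $A$ be the event that both $N$ and $N'$ lie within $\delta m$ of $m$. On $A\cap\{D>0\}$ we have $D^2\le4\delta m^2D/N$. The last two estimates and symmetry yield $\E[D^2;A]\le(C\delta+o(1))\sigma^2$. On the other hand,
\begin{equation}\nonumber
\frac{\E[D^2;A]}{\sigma^2}=\frac2v\Big(\Prob(|Y|\le\delta)\,\E[Y^2;|Y|\le\delta]-\E[Y;|Y|\le\delta]^2\Big)\ge2\beta-o(1),
\end{equation}
because $|\E[Y;|Y|\le\delta]|=|\E[Y;|Y|>\delta]|\le v/\delta$. As $\delta$ is arbitrary, $\beta=0$.

Now fix $0<y'<y''<1$. For $n(y'')<n\le n(y')$, Eq.~(\ref{ifra}) gives, uniformly in $n$,
\begin{equation}\nonumber
q_n\ge Q_n\big(Q_n^{-1/n}-1\big)\ge-\frac{Q_n\ln Q_n}{n}\ge(1-o(1))\,\frac vm\,h_v(y'').
\end{equation}
The sum of $\cos\theta n$ over any interval of integers has modulus at most $\pi/\theta=o(m)$. So these values of $n$ contribute at least $(y''-y')h(y'')-o(1)$ to $\E(1-\cos\theta N)/v$. Add the contributions of finitely many disjoint intervals $]y';y'']$, and take the supremum over such families. By (\ref{rho}),
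\begin{equation}\nonumber
\rho\ge\int\limits_0^1h(y)\,dy=\int b\,\nu(db)\ge\frac83\int V\,d\nu=\frac83\ge c_* .
\end{equation}
Here we used $V(b)/b\le3/8$, and (\ref{Rk}) with $\beta=0$. This completes the proof of (\ref{constants}).

If $\E Y^4=o(v)$, then $\beta=1$, which excludes the case $m\theta\to\infty$. Then $\rho=R_k=2\pi^2k^2$ for some $k\ge1$, while $\rho\le2\pi^2$. This proves (\ref{gauss}).

\paragraph{The bound $c_*\ge2.6$.}
If $2kb\le1$, the inequality $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$ gives $J_k(b)\ge8V(b)$. Otherwise $J_k(b)\ge b-1/(2\pi k)\ge(1-1/\pi)b$, which exceeds $2.6\,V(b)$ for $b\le1/4$. For $b=1$ the ratio $J_k/V$ equals 3. For $1/4\le b<1$, put $x=2\pi k(1-b)$, so that
\begin{equation}\nonumber
J_k(b)=1-(1-b)\Big(\cos x-\frac{\sin x}{x}\Big).
\end{equation}
The last bracket is at most $1$ for $x\le\pi$, at most $\cos5+1/\pi<1$ for $\pi\le x\le5$, and at most $\sqrt{1+x^{-2}}<1.02$ for $x\ge5$. Hence $J_k(b)/b\ge1-0.02(1-b)/b$. On $[1/4;1/2]$ this is at least $0.94$, while $V(b)/b\le1/3$. On $[1/2;1[$ it is at least $0.98$, while $V(b)/b\le3/8$. In both cases $J_k(b)/V(b)>2.6$.

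\end{document}
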